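# Distributed Nonconvex Optimization with $O(d)$ Communication per Round Takes $\tilde\Theta(d+d^{1/3}\epsilon^{-3/2})$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a distributed method can find an $\epsilon$-stationary point when each client sends $\tilde O(d)$ bits per round, where $d$ is the dimension. Suppose the global objective has an $L$-Lipschitz Hessian and initial gap $\Delta$, and let $T=\Delta\sqrt L\,\epsilon^{-3/2}$. We prove that, with four or more clients, every randomized protocol makes some client send $\tilde\Omega(d^2+d^{4/3}T)$ bits. Messages and local computation are unrestricted, and the bound holds whenever $d$ and $T$ both exceed a fixed power of $\log(dT)$. A preconditioned lazy Newton method matches it. Hence the optimal number of rounds is $\tilde\Theta(d+d^{1/3}T)$, and no compression scheme can recover the dimension-free rate of the cubic-regularized Newton method at the communication cost of gradient descent.

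## 1 Introduction

Training a model on many machines is often limited by communication. We study the problem

$$\min_{x\in\mathbb R^d} f(x)\triangleq\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where client $i$ knows $f_i$ and exchanges messages with a server. The objective $f$ may be nonconvex. It has an $L$-Lipschitz Hessian and satisfies $f(0)-\inf f\le\Delta$. The goal is a point with $\|\nabla f(x)\|\le\epsilon$, and we write

$$T\triangleq\Delta\sqrt L\,\epsilon^{-3/2}.$$

The cubic-regularized Newton method [18] needs $O(T)$ rounds, but it sends $d^2$ numbers in each. Liu, Chen, Luo and Lui [17] sought to keep this rate with $O(d)$ numbers per round. Their method C2EDEN sends one column of a lazy Hessian [13] per round and needs $O(d+d^{1/2}T)$ rounds. This raises the question of whether the dependence on $d$ can be removed. Three lines of work bear on it.

- **Faster lazy methods.** Adil et al. [1] and Chen et al. [10] reduced the cost to $\tilde O(d+d^{1/3}T)$ gradient equivalents. The latter paper leaves tightness open.
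- **Oracle lower bounds.** Carmon et al. [9] proved that $\Omega(T)$ derivative queries are necessary in high dimension. Recent work gives $\Omega(\epsilon^{-7/4})$ bounds for first-order methods [24, 26], trade-offs between gradient and Hessian queries [23], and bounds for lazy methods on convex problems [25]. These results do not cover clients that know their whole function and may encode it in any way.
- **Communication lower bounds.** For unrestricted messages, the known bounds include $\Omega(d\log(1/\epsilon))$ bits for convex problems [3, 20], $\Omega(d^2)$ bits for one-round protocols [4], and bounds for linear systems and regression [14, 22]. They do not grow polynomially in $1/\epsilon$ at fixed dimension.

**Table 1.** Rounds needed with one vector, or $\tilde O(d)$ bits, per client and round.

| Result | Rounds | Scope |
|---|---|---|
| C2EDEN [17] | $O(d+d^{1/2}T)$ | upper bound |
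| Accelerated lazy methods [1, 10] | $\tilde O(d+d^{1/3}T)$ | upper bound |
| Carmon et al. [9] | $\Omega(T)$ | oracle algorithms |
| Theorem 3.1 | $\tilde O(d+d^{1/3}T)$ | upper bound in bits |
| **Theorem 3.8** | $\tilde\Omega(d+d^{1/3}T)$ | **all randomized protocols** |

This paper answers the question up to logarithmic factors, as Table 1 summarizes.

- Our main result is that $\tilde\Omega(d^2+d^{4/3}T)$ bits are necessary, however many rounds are used. So the factor $d^{1/3}$ is unavoidable, and so is a start-up cost of about $d$ rounds like that of C2EDEN.
- The bound makes no assumption on the form of the messages. It covers compressed Hessians, sketches, quasi-Newton updates and exact local solvers.
- The bound holds for $T$ as large as $\exp(d^{\Omega(1)})$, so the dimension need not grow polynomially with $1/\epsilon$.
- A short algorithm attains the bound with finite messages and returns a second-order stationary point. Its rate and its use of an old Hessian as a preconditioner are due to [1, 10].

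**Paper Organization.** Section 2 gives the model and the tools we cite. Section 3 presents the algorithm and proves the lower bound. Section 4 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $A^\dagger$ for the pseudoinverse. The symbol $\log$ has base two, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of logarithms of the parameters. We take $d,T\ge2$.

As in [17], smoothness constants are imposed only on the global objective.

**Assumption 2.1.** Every $f_i$ is twice differentiable, and $\nabla^2f$ is $L$-Lipschitz.

**Assumption 2.2.** We have $f(0)-\inf f\le\Delta$ and $\|\nabla^2f(0)\|\le\kappa\sqrt{L\epsilon}$.

The parameter $\kappa$ enters the upper bound only through the word length. By rescaling the argument and the value of $f$, we can give $L$ and $\epsilon$ any positive values without changing $T$ or $\kappa$.

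**Definition 2.3.** A point $x$ is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$. It is *$(\epsilon,\epsilon')$-second-order stationary* if in addition $\nabla^2f(x)\succeq-\epsilon'I$.

**Definition 2.4.** In a *protocol*, all parties share random coins. Each bit sent by a client is a measurable function of its local function, the coins and the messages it has received. The server has no input. It decides who speaks and produces the output.

The lower bound charges only the bits sent by clients. The upper bound charges both directions.

We use two known results. The first combines the linear information complexity of the Gap-Hamming problem [16] with the direct sum property of information cost [6].

**Lemma 2.5 ([6, 16]).** Alice holds $s_1,\dots,s_M\in\{\pm1\}^\nu$ and Bob holds $s'_1,\dots,s'_M\in\{\pm1\}^\nu$. Suppose a public-coin protocol has the following property: for every input and every $b$ with $|\langle s_b,s_b'\rangle|\ge\sqrt\nu$, its $b$-th output is the sign of $\langle s_b,s'_b\rangle$ with probability at least $2/3$. Then it sends $\Omega(M\nu)$ bits in the worst case.

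The second combines eigenvalue rigidity with the standard norm bound for the Gaussian unitary ensemble (GUE).

**Lemma 2.6 ([11]).** Normalize the $p\times p$ GUE so that its limiting semicircle law, with distribution function $F_{\rm sc}$, is supported on $[-1,1]$. With probability tending to one as $p\to\infty$, its norm is at most $2$, and its number of eigenvalues below $t$ is $pF_{\rm sc}(t)+O(\log p)$ uniformly in $t$.

We also use Chebyshev iteration. It solves a positive definite system of condition number $a^2$ to relative error $\eta$ with $O(a\log(a/\eta))$ matrix-vector products. Errors in these products are amplified by a factor polynomial in $a$ and the number of products.

## 3 Algorithm and Main Results

We first describe the method that attains the optimal rate, and then prove that no protocol is faster.

### 3.1 The Preconditioned Lazy Newton Method

Normalize $L=\epsilon=1$ and let $m=\lceil d^{2/3}\rceil$. For a symmetric matrix $A$, let $|A|=(A^2)^{1/2}$.

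**Algorithm 1.** Start from $x=0$ and repeat the following steps.

1. In the first iteration and every $m$ iterations thereafter, the server collects the current Hessian one column per round. It stores a symmetric approximation $\tilde H$ with error at most $1$.
2. Write $g=\nabla f(x)$, $H=\nabla^2f(x)$ and $P_\lambda=|\tilde H|+(m+\lambda)I$. The server accesses $H$ by requesting one Hessian-vector product per round.
3. Apply a Chebyshev filter for $P_1^{-1/2}(H+I)P_1^{-1/2}$ to a Gaussian vector. Multiply by $P_1^{-1/2}$ and normalize to obtain $u$. If $u^\top Hu\le-1/2$, move by $\pm u$ with $\langle g,\pm u\rangle\le0$ and start the next iteration.
4. Otherwise find the least $\lambda\in\{4,8,16,\dots\}$ for which $h=-(H+\lambda I)^{-1}g$ has norm at most $1$, using Chebyshev iteration preconditioned by $P_\lambda$. Move by $h$. If $\|h\|\le1/10$, output the new point.

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, Algorithm 1 finds an $(\epsilon,3\sqrt{L\epsilon})$-second-order stationary point with probability at least $2/3$ in $\tilde O(d+d^{1/3}T)$ rounds. Each client sends and receives $O(d\log(nd\kappa T))$ bits per round.

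*Proof.* Steps have length at most one, so $\|H-\tilde H\|\le m$ and $-P_\lambda\preceq H+\lambda I\preceq P_\lambda$. If $H\succeq-tI$ with $t\ge0$, then

$$|\tilde H|\preceq\tilde H+2(m+t)I\preceq H+(3m+2t)I.\tag{2}$$

Suppose $\lambda_{\min}(H)=-t\le-2$. By (2), the matrix in Step 3 has an eigenvalue at most $(1-t)/(4m+t+1)\le-1/(7m)$. The Chebyshev polynomial of degree $\tilde O(\sqrt m)$ for the interval $[-1/(10m),1]$ then gives $u^\top Hu<-1$ with high probability. Any move in Step 3 decreases $f$ by at least $1/4-1/6$.

We may therefore assume $H\succeq-2I$ in Step 4. Then (2) gives $P_\lambda\preceq(2m+3)(H+\lambda I)$, so the step takes $\tilde O(\sqrt m)$ rounds. Moreover,

$$f(x+h)-f(x)\le-\tfrac12h^\top(H+2\lambda I)h+\tfrac16\|h\|^3\le-2\|h\|^2 .$$

Halving a value $\lambda\ge8$ multiplies $\|h\|$ by at most three. Hence $\|h\|\le1/10$ forces $\lambda=4$. In that case $\|\nabla f(x+h)\|\le4\|h\|+\|h\|^2/2<1/2$ and $\nabla^2f(x+h)\succeq-2.1I$.

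Every other iteration decreases $f$ by a constant. There are thus $O(T)$ iterations and $\tilde O(T\sqrt m+d+dT/m)$ rounds.

The gap bound gives $\|\nabla f(0)\|\le T+\kappa+1$, so all global quantities are polynomial in $d\kappa T$. Since the decrease and stopping guarantees have slack, inverse polynomial accuracy suffices. Local quantities may be huge, and we handle them by modular quantization, as in [12]. To average numbers $a_i$ whose mean has absolute value at most $A$, each client sends $\lfloor a_i/\eta\rfloor$ modulo an integer exceeding $n(2A/\eta+1)$. This determines the sum of the floors, and hence the mean to accuracy $\eta$. ∎

### 3.2 Lower Bound Analysis

We show that a cheap protocol for (1) would give a cheap protocol for Gap-Hamming. The proof has four parts.

1. Gap-Hamming on about $d^2$ bits reduces to solving about $d/k$ linear systems with a common matrix of condition number $O(k^2)$.
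2. A function with gap about $m$ can hide a path through the solutions of $m$ such systems. If $m\ge k^2$, the matrix can then be replaced without violating Hessian smoothness.
3. When the hidden path is shared between two clients, a protocol can follow it only by locating those solutions.
4. Rewinding the protocol turns it into a solver for new right-hand sides.

As long as $m$ is below $d/k$, each system must therefore cost about $kd$ bits. The choice $k\approx d^{1/3}$, $m\approx d^{2/3}$ gives the theorem.

**Parameters.** Choose large absolute constants $c_0,c_1,c$ in this order, and assume $\min\{d,T\}\ge\log^c(dT)$. Put

$$\Lambda=\lceil c_0\log(dT)\rceil,\quad\beta=\Lambda^{-c_1},\quad\delta=\beta^2/16,\quad\ell=20\Lambda,\quad q=2\lceil50\Lambda/\delta^2\rceil,\quad D=\lfloor d/2\rfloor .$$

The constant $c_0$ makes every fixed polynomial in $dT$ that occurs below smaller than $2^{\Lambda/10}$. We write $a\lesssim b$ for $a\le\Lambda^{O(1)}b$ with an exponent **independent of $c_1$**. The word "polylog" allows dependence on $c_1$.

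Let $m$ and $M$ be powers of two, and let $J=mM$. We require

$$2\le J\le T,\qquad k\ge1/\beta,\qquad mk\le\beta D,\qquad\text{and either }M=1\text{ or }k^2\le m.\tag{3}$$

#### 3.2.1 The Hard Matrices

The next lemma converts a count of positive eigenvalues into near-singularity. It uses a product in the style of Newman's rational approximation [19], written as a linear chain as in domain-wall fermions [15].

**Lemma 3.2.** There are integers $\nu\gtrsim D^2$ and $2\le r\lesssim D/k$ with the following property. Using shared coins and no communication, Alice and Bob can map $s,s'\in\{\pm1\}^\nu$ to real $D\times D$ matrices $0\preceq X,Y\preceq I$, respectively. If $\rho=\langle s,s'\rangle/\nu$ satisfies $1\le\sqrt\nu|\rho|\le\Lambda$, then with probability at least $0.9$:

1. $\lambda_{\min}(X+Y)\le2^{-\Lambda}$ if $\rho>0$, and $\lambda_{\min}(X+Y)\ge d^{-7}$ if $\rho<0$;
2. $X+Y$ has at most $r$ eigenvalues below $k^{-2}$.

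*Proof.* **Counting eigenvalues.** Let $p=\lfloor D/\Lambda^3\rfloor$ and $\nu=\lfloor p^2/\Lambda^4\rfloor$. Draw public independent GUE matrices $G_1,\dots,G_\nu$ and a public uniform $t\in[1/4,1/2]$. Set

$$S=\frac14\Big(\frac1{\sqrt{2\nu}}\sum_j(s_j+s'_j)G_j-tI\Big),\qquad p'=\lfloor p(1-F_{\rm sc}(t))\rfloor .$$

The normalized sum is a GUE matrix multiplied by $\sqrt{1+\rho}$, and $\Lambda^2\le p|\rho|\le2\Lambda^3$. Let $p_+$ be the number of positive eigenvalues of $S$. By Lemma 2.6 and the randomness of $t$, the following hold with probability at least $0.99$.

- Every eigenvalue satisfies $p^{-2}\le|\lambda|\le1$.
- The difference $p_+-p'$ is nonzero, has the sign of $\rho$, and is $O(\Lambda^3)$ in absolute value.
- For $\Lambda^4/p\le u\le1/10$, the interval $[-u,u]$ contains $O(pu)$ eigenvalues and $(0,u]$ contains $\Omega(pu)$.

**A linear chain.** Let $\mathcal A$ be the set of powers of two in $[p^{-2}/2,1]$. Let $b_1,\dots,b_h$ list each element of $\mathcal A$ exactly $\Lambda$ times. The unknown $x$ consists of vectors $x_1,\dots,x_h$ and $(z_a)_{a\in\mathcal A}$ in $\mathbb C^p$, and we set $x_{h+1}=0$. Let $Ex$ consist of the residuals

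$$(b_jI-S)x_j-(b_jI+S)x_{j+1}\quad(j\le h),\qquad(S+\mathrm iaI)z_a-Sx_1\quad(a\in\mathcal A).$$

Also put $\zeta=\sum_a\sqrt a\,z_a$.

These expressions decouple in an eigenbasis of $S$. For an eigenvalue $\lambda$, write $x_\lambda,\zeta_\lambda$ for the corresponding components and $e_\lambda$ for the norm of the corresponding residuals. We claim

$$\|x_\lambda\|\lesssim\frac{|\zeta_\lambda|}{\sqrt{|\lambda|}}+\frac{e_\lambda}{|\lambda|},\qquad\text{and}\qquad|\zeta_\lambda|\lesssim\frac{e_\lambda}{\sqrt{|\lambda|}}\ \text{ if }\lambda<0.\tag{4}$$

Fix one component, so that the $x_j$ and $z_a$ are scalars. Since $|\lambda+\mathrm ia|\ge\max\{|\lambda|,\sqrt{a|\lambda|}\}$, we have

$$|z_a|\le|x_1|+\frac{e_\lambda}{|\lambda|},\qquad|\zeta_\lambda-\alpha x_1|\lesssim\frac{e_\lambda}{\sqrt{|\lambda|}},\qquad\text{where }\alpha=\sum_a\frac{\sqrt a\,\lambda}{\lambda+\mathrm ia}.$$

Here $|\alpha|\lesssim\sqrt{|\lambda|}$. Every summand has positive real part, and a summand with $a\in[|\lambda|/2,|\lambda|]$ shows $|\alpha|\ge\sqrt{|\lambda|}/3$.

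If $\lambda<0$, then $|x_j|\le|x_{j+1}|+e_\lambda/|\lambda|$, and we iterate backward from $x_{h+1}=0$. If $\lambda>0$, then $|x_{j+1}|\le|x_j|+e_\lambda/\lambda$, and we iterate forward from $x_1$. This proves (4).

For $\lambda>0$ we can also take $x_1=1$ and make every residual vanish except the last one in the chain. The resulting vector has

$$e_\lambda\le2\prod_j\frac{|b_j-\lambda|}{b_j+\lambda}\le2\cdot3^{-\Lambda}\|x_\lambda\|.\tag{5}$$

**Random constraints.** Draw a public $p'\times p$ complex Gaussian matrix $\Omega$ with entry variance $1/p$. Define $\mathcal Dx=(Ex,\Omega\zeta)$.

If $\rho>0$, the vectors in (5) span a space of dimension $p_+>p'$. Some nonzero $x$ in this space has $\Omega\zeta=0$, and so $\|\mathcal Dx\|\le2\cdot3^{-\Lambda}\|x\|$.

If $\rho<0$, split $\Omega$ and $\zeta$ by the sign of the eigenvalue. Then

$$\zeta_+=\Omega_+^\dagger(\Omega\zeta-\Omega_-\zeta_-),\qquad\mathbb E(\Omega_+^*\Omega_+)^{-1}=\frac p{p'-p_+}I,\tag{6}$$

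where the second identity is the inverse Wishart mean. With probability at least $0.98$ we have $\|\Omega_+^\dagger\|\le10p$ and $\|\Omega\|=O(1)$. By (4), $\|\zeta_-\|\lesssim p\|\mathcal Dx\|$. It follows that $\|\zeta_+\|\lesssim p^2\|\mathcal Dx\|$ and $\|x\|\lesssim p^3\|\mathcal Dx\|$.

**Few small singular values.** For either sign of $\rho$, fix $u\in[\Lambda^4/p,1/10]$. Restrict to vectors with $x_\lambda=0$ whenever $|\lambda|\le u$. This subspace has codimension $\lesssim pu$.

Let $\Sigma_\pm$ be the diagonal matrices of the absolute values of the remaining positive and negative eigenvalues. Summing over dyadic intervals gives $\operatorname{tr}\Sigma_\pm^{-1}\lesssim p$. At most $p'-\Omega(pu)$ positive eigenvalues remain, so (6) applies to the remaining columns and yields

$$\Sigma_+^{-1/2}\zeta_+=\mathcal N\begin{pmatrix}\Omega\zeta\\ \Sigma_-^{1/2}\zeta_-\end{pmatrix},\qquad\mathcal N=\Sigma_+^{-1/2}\Omega_+^\dagger\big[\,I,\ -\Omega_-\Sigma_-^{-1/2}\big].$$

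The matrices $\Omega_+$ and $\Omega_-$ are independent, so

$$\mathbb E\|\mathcal N\|_F^2=O(1/u)\operatorname{tr}\Sigma_+^{-1}\,\big(1+\operatorname{tr}\Sigma_-^{-1}/p\big)\lesssim p/u.$$

With probability at least $0.99$, only $\lesssim pu$ singular values of $\mathcal N$ exceed $1/u$. Require the argument of $\mathcal N$ to be orthogonal to their right singular vectors. This imposes $\lesssim pu$ further linear conditions on $x$. That argument has norm $\lesssim\|\mathcal Dx\|$ by (4). Applying (4) once more gives $\|x\|\lesssim\|\mathcal Dx\|/u$ on a subspace of codimension $\lesssim pu$.

**Splitting between the players.** The map $\mathcal D$ is affine in $S$. Hence $\mathcal D=\mathcal D_1+\mathcal D_2$, where Alice knows $\mathcal D_1$ and Bob knows $\mathcal D_2$. Both have norm $\lesssim1$ with probability at least $0.99$. A player whose matrix violates this bound replaces it by zero.

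Introduce a variable $w$, and give the players the two quadratic forms on the left of

$$\|\mathcal D_1x-w\|^2+\|\mathcal D_2x+w\|^2=\tfrac12\|\mathcal Dx\|^2+2\big\|w-\tfrac12(\mathcal D_1-\mathcal D_2)x\big\|^2 .$$

The change of variables on the right has condition number $\lesssim1$. The real dimension is $O(\Lambda^2p)\le D$. Scale both forms by a common factor $\Lambda^{-O(1)}$, and pad Alice's by an identity block and Bob's by zeros. This defines $X$ and $Y$ and proves the first assertion.

For the second, take $u=\Lambda^{c_2}/k$ with a large absolute constant $c_2$. By (3), this value lies in the allowed range when $c_1$ is large. ∎

#### 3.2.2 The Hard Function

Fix matrices $0\preceq X_b,Y_b\preceq I$ for $b\le M$, and let $B_b=I+k^2(X_b+Y_b)$. Divide $J$ *stages* into $M$ consecutive *blocks* of $m$ stages. Put $\epsilon_0=1/(1000q\ell)$. Stage $j$ of block $b$ has a unit vector $v_j$ and a *center* $y_j$, with

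$$\|y_j\|\le1,\qquad\|y_j-B_b^{-1}v_j\|\le\epsilon_0 .$$

We hide a descending path in a slope that leads back to the start, as in [2, 21], and use monotone links as in [9]. A binary tree lets the path reuse its coordinates.

**The schedule.** Traverse the complete binary tree with $J$ leaves in depth-first order, recording every arrival at a node. This gives visits $1,\dots,N$, starting and ending at the root, with $N=4J-3$. The $j$-th leaf corresponds to stage $j$.

Let $r_i=2^{\text{height of visit }i}$. Consecutive values differ by a factor of two. Put $\tau_0=-r_1$, $\tau_1=0$ and $\tau_{i+1}=\tau_i+r_i$ for $i\ge1$. For $i<N$, let $i^+$ be the next visit of at least the same height, and define

$$A_i=r_i+\sum_{i':\,(i')^+=i}A_{i'} .$$

Unfolding this recursion sums $r_{i'}$ over distinct visits in the subtree of visit $i$. Each node is visited at most three times, so $A_i\le3(1+\log J)r_i$.

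Fix a smooth $\psi$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has positive derivative in between. Define

$$\psi_i(\tau)=\psi\Big(\frac{\tau-\tau_{i-1}}{\tau_{i+1}-\tau_{i-1}}\Big),\qquad a_i=A_i(\psi_i-\psi_{i^+})\ \ (i<N),\qquad a_N=A_N\psi_N .$$

Then $a_i\ge0$ and $\sum_ia_i=\sum_ir_i\psi_i$. On $[\tau_i,\tau_{i+1}]$ with $1\le i<N$, only $\psi_i$ and $\psi_{i+1}$ vary, and

$$r_i\psi_i'+r_{i+1}\psi_{i+1}'\ge c_*\triangleq\tfrac13\min_{[1/6,5/6]}\psi'.\tag{7}$$

For $1\le i<N$, let $\omega_i$ be a smooth window with values in $[0,1]$. It equals one on $[\tau_i,\tau_{i+1}]$, vanishes beyond distance $r_i/4$ from that interval, and has $p$-th derivative $O(r_i^{-p})$ for $p\le3$. Set $\omega_0=\omega_N=0$.

**The variables.** A point $x$ consists of a clock $\tau\in\mathbb R$, a vector $y\in\mathbb R^D$, and three *registers* in $\mathbb R^\ell$ for each height. These fit in dimension $d$. The visits at each height use its three registers cyclically. Let $z_i$ be the register of visit $i$ divided by $r_i$.

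Visit $i$ has a *key* $\sigma_i\in\{\pm1\}^\ell$, where $\sigma_1$ is fixed and public. With $u_{i,a}=\sigma_{i,a}z_{i,a}$, define

$$G_i=\prod_a\psi(u_{i,a}),\qquad g_i=\prod_a\psi(u_{i,a}-1),\qquad F_i=\frac1{2\ell}\sum_a(1+\tanh u_{i,a}).$$

Note that $g_i>0$ implies $G_i=1$.

**The gates.** Define the unit feature vector $\phi(y)=\bigotimes_{a=1}^D(\cos(y_{(a)}/2),\sin(y_{(a)}/2))^{\otimes q}$, where $y_{(a)}$ is the $a$-th coordinate. Then

$$\langle\phi(y),\phi(y')\rangle=\prod_a\cos^q\frac{y_{(a)}-y'_{(a)}}2\in[0,1].$$

This kernel is the characteristic function of a vector whose coordinates are independent, each being half a sum of $q$ random signs. Consequently, $p$-th derivatives of $\phi$ in unit directions have norm $O(q^{p/2})$ for $p\le4$, and at most $\sqrt q/2$ for $p=1$. On the unit ball we also have

$$\langle\phi(y),\phi(y')\rangle\le e^{-q\|y-y'\|^2/8}.\tag{8}$$

Let $\chi$ be a smooth, $1$-Lipschitz radial map with nondecreasing radial profile. We take it to be the identity for $\|y\|\le2$, with $\|\chi\|\le3$ and with derivatives up to order three bounded by absolute constants. If visit $i$ is the $j$-th leaf, put

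$$K_i(y)=\langle\phi(y_j),\phi(y)\rangle,\qquad V_i(y)=3+\langle v_j,\chi(y)\rangle\ge0 .$$

For the other visits put $K_i=1$ and $V_i=0$. The *hidden terms* are

$$h_i=\Gamma a_i(\tau)g_i+G_i\Big[\frac{r_{i-1}\omega_{i-1}(\tau)}qF_{i-1}+r_i\omega_i(\tau)\Big(\frac{K_i(y)}qF_{i+1}+V_i(y)\Big)\Big],\tag{9}$$

where $\Gamma$ is a large absolute constant.

**The remaining terms.** Let $X(\tau),Y(\tau)$ equal $X_b,Y_b$ throughout block $b$. Between two blocks there is a visit with $r_i=2m$. During its interval $[\tau_i,\tau_{i+1}]$, interpolate to the next pair using $\psi$. Put $\hat y=m\chi(y/m)$ if $M>1$, and $\hat y=y$ if $M=1$.

Define $R$ by $R(0)=0$ and $R'(\tau)=\Gamma c_*\big(\psi(1+2\tau/r_1)-\frac12\big)$. Let $\mathrm{Wall}$ be the sum of $r(|s_a|/r-2)_+^3$ over all coordinates $s_a$ of all registers, where $r=2^{\text{height}}$. Finally, set

$$f_0=\tfrac12\|y\|^2+R(\tau)+\mathrm{Wall}-r_1F_1,\qquad f^\circ=f_0+\tfrac{k^2}2\,\hat y^\top\big(X(\tau)+Y(\tau)\big)\hat y-\sum_ih_i .$$

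**Lemma 3.3.** The function $f^\circ$ has gap $f^\circ(0)-\inf f^\circ\lesssim J$, a polylog Hessian Lipschitz constant, and $\|\nabla^2f^\circ(0)\|\le2k^2+\text{polylog}$. Every $\epsilon_0$-stationary point satisfies $\operatorname{sign}(z_N)=\sigma_N$.

*Proof.* For $1<i<N$, key $i$ appears in the function only when $\tau\in[\tau_{i-2},\tau_{i^++1}]$. The next visit using its register has index at least $i^++4$. The three visits to the root have separate registers. So near any value of $\tau$, each register is used by at most one key, and $O(\log J)$ hidden terms are active.

The term $h_i$ has amplitude $\lesssim r_i$. It varies at scale $\Omega(r_i)$ in the clock and the registers, and it depends on $y$ only if $r_i=1$. Its second and third derivatives are therefore polylog. The matrix term has third derivative zero if $M=1$, and $O(k^2/m)=O(1)$ otherwise. The gap bound follows from $\sum_ia_i\le\sum_ir_i\lesssim J$.

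Now let $x$ be $\epsilon_0$-stationary.

*The vector $y$ is bounded.* The matrix term is radially nondecreasing in $y$, and at most one leaf window is active. The radial derivative gives $\|y\|\le1+1/(2\sqrt q)+\epsilon_0<2$.

*Forcing a key.* Suppose the coefficient of $-F_i$ in $f^\circ$ at $x$ is at least $r_i/(4q)$. We claim that $g_i=1$. Every term of $f^\circ$ is nonincreasing in $u_{i,a}$ as long as $u_{i,a}\le2$. If $u_{i,a}\in[-3,2]$, the term $F_i$ contributes a slope of magnitude at least $\operatorname{sech}^2(3)/(8q\ell)>\epsilon_0$ in the register coordinate. If $u_{i,a}<-3$, the wall contributes at least $3$. Thus every $u_{i,a}$ exceeds $2$, which proves the claim. In particular $g_1=1$.

*Neighboring keys force each other.* Let $\tau\in[\tau_i,\tau_{i+1}]$ with $1\le i<N$. If $G_{i+1}=1$, the claim gives $g_i=1$. If $G_i=1$, it gives $g_{i+1}=1$ provided $K_i(y)\ge1/2$. This needs checking only when visit $i$ is a leaf, say stage $j$ of block $b$. There,

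$$\nabla_yf^\circ=B_by-v_j-F_{i+1}\nabla K_i(y)/q .$$

Since $B_b\succeq I$, we get $\|y-y_j\|\le1/(2\sqrt q)+2\epsilon_0\le1/\sqrt q$, and hence $K_i(y)\ge1/2$. We conclude that $g_i=g_{i+1}\in\{0,1\}$.

*The clock.* Since $\|y\|<2$, the windows and the matrix term contribute $O(1)$ to $\partial_\tau f^\circ$, independently of $\Gamma$. Therefore

$$\partial_\tau f^\circ=R'(\tau)-\Gamma\sum_i\psi_i'(\tau)\Big(A_ig_i-\sum_{i':\,(i')^+=i}A_{i'}g_{i'}\Big)+O(1).$$

Consider $\tau\in[\tau_i,\tau_{i+1}]$ with $1\le i<N$. If $g_i=g_{i+1}=0$, this derivative is at least $\Gamma c_*/2-O(1)$. If $g_i=g_{i+1}=1$, it is at most $-\Gamma c_*/2+O(1)$ by (7). The latter bound also holds for $\tau\le0$, because $g_1=1$ and $r_1\psi_1'\ge c_*$ on $[-r_1/2,0]$.

For large $\Gamma$, all these cases contradict stationarity, so $\tau>\tau_N$. There $g_N=0$ would again give a large positive derivative. Hence $g_N>0$. ∎

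#### 3.2.3 The Local Functions

Put $\hat\sigma=(1,\sigma)$. Each $F_i$ is linear in $\hat\sigma_i$. So once $\sigma_i$ is given, the term (9) at the $j$-th leaf is linear in

$$\mu_i=\big(1,\ \hat\sigma_{i-1},\ \hat\sigma_{i+1}\otimes\phi(y_j),\ v_j\big).$$

We call the third entry the *gate component*. At other visits the term is linear in $\mu_i=(1,\hat\sigma_{i-1},\hat\sigma_{i+1})$, with nonexistent neighbors omitted. In all cases $\|\mu_i\|^2\le4\ell$.

Consider a Euclidean space with one orthogonal *slot* for each pair $(i,\sigma)$. Let $\theta^*$ contain $\mu_i$ in slot $(i,\sigma_i)$ and zero elsewhere. Then

$$\sum_ih_i(x)=\langle\theta^*,\Phi(x)\rangle$$

for a public map $\Phi$. Its slot $(i,\sigma)$ vanishes unless $\operatorname{sign}(z_i)=\sigma$.

Let $Z,Z',W$ be independent standard Gaussian vectors in this space. For a parameter $\theta$, put

$$\xi=\theta+2^{10\Lambda}W+2^{-\Lambda}Z,\qquad\xi'=-2^{10\Lambda}W+2^{-\Lambda}Z'.$$

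Clients $1,2,3,4$ receive $n$ times the respective functions

$$\tfrac{k^2}2\hat y^\top X(\tau)\hat y,\qquad\tfrac{k^2}2\hat y^\top Y(\tau)\hat y,\qquad f_0-\langle\xi,\Phi\rangle,\qquad-\langle\xi',\Phi\rangle .\tag{10}$$

All other clients receive zero.

**Lemma 3.4.** Let $\theta=\theta^*$. With probability at least $1-2^{-\Lambda}$, the function $f-f^\circ$ and its first three derivatives have norm at most $\epsilon_0/2$ everywhere.

*Proof.* The difference is $-2^{-\Lambda}\langle Z+Z',\Phi\rangle$. At each point at most $N$ slots contribute. Each contributes polynomially many public functions with polynomially bounded derivatives. These are multiplied either by a Gaussian coordinate or by a process $\langle Z'',\phi(y)\rangle$ with $Z''$ Gaussian.

A partial derivative of order at most three of such a process is periodic, has variance $O(q^3)$, and has increments of standard deviation $O(q^2)\|y-y'\|$. By the Sudakov–Fernique inequality on $[0,4\pi]^D$, its expected supremum is $O(q^2D)$.

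There are $2^{O(\Lambda)}$ such coordinates and processes. Gaussian concentration and a union bound make all of them at most $d^{O(1)}$ with the required probability. The factor $2^{-\Lambda}$ absorbs the resulting polynomial. ∎

From now on, fix a protocol that finds an $\epsilon_0/2$-stationary point with probability at least $2/3$ on every instance for which the conclusion of Lemma 3.4 holds. Repeat it independently $\Lambda$ times. By Lemmas 3.3 and 3.4, when $\theta=\theta^*$,

$$\Pr[\text{one of the }\Lambda\text{ outputs has }\operatorname{sign}(z_N)=\sigma_N]\ge1-2^{1-\Lambda}.\tag{11}$$

We may let the server forward every bit. The repeated protocol is then a sequence of $C$ bits written by clients $1$ to $4$, in which the past determines the next speaker. We may assume $C\le(dT)^3$, since otherwise there is nothing to prove.

Let $\pi_t$ consist of the public coins and the first $t$ bits. Write $\mathbb P_\theta$ for the law of the transcript when the matrices are fixed.

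The next lemma shows that the protocol is sensitive to $\theta$ only in few directions, and that these directions can be computed from the transcript. The masking is a Gaussian analogue of the hard distribution for Gap-$\ell_\infty$ [5]. The trace estimate follows the Fisher information bounds of [7].

**Lemma 3.5.** There are matrices $0=Q_{\theta,-1}\preceq Q_{\theta,0}\preceq\dots\preceq Q_{\theta,C-1}$ such that $Q_{\theta,t}$ depends only on $(\theta,\pi_t)$ and $\mathbb E_\theta\operatorname{tr}Q_{\theta,C-1}\le2^{3\Lambda}$. For every vector $e$ and every stopping time $U\le C$, the total variation distance between the laws of $\pi_U$ under $\mathbb P_\theta$ and $\mathbb P_{\theta+e}$ is at most

$$\sqrt{2\,\mathbb E_\theta[e^\top Q_{\theta,U-1}e]}+2^{-10\Lambda}\|e\| .$$

*Proof.* Fix the public coins. Averaging over them at the end preserves the bounds. A prefix $\pi$ restricts $\xi$ and $\xi'$ to sets $\mathcal S_\pi$ and $\mathcal S'_\pi$. Let $\gamma$ be the density of $2^{10\Lambda}W$, and define

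$$a(w)=\Pr[\theta+w+2^{-\Lambda}Z\in\mathcal S_\pi],\qquad b(w)=\Pr[-w+2^{-\Lambda}Z'\in\mathcal S'_\pi],\qquad p_\theta(\pi)=\int ab\,\gamma .$$

If $\pi$ is consistent with clients $1$ and $2$, its probability is $p_\theta(\pi)$. Whether this is positive does not depend on $\theta$. We discard the null prefixes, so $a$ and $b$ are smooth and positive. Put

$$\mathcal I_\pi=\frac1{p_\theta(\pi)}\int\big(\nabla\ln a\,\nabla\ln a^\top+\nabla\ln b\,\nabla\ln b^\top\big)\,ab\,\gamma .$$

For any event $\mathcal E$, we have $\|\mathbb E[Z\mid\mathcal E]\|^2\le2\ln(1/\Pr\mathcal E)$. Hence $\|\nabla\ln a\|^2\le2^{2\Lambda+1}\ln(1/a)$, and likewise for $b$. Jensen's inequality gives $\operatorname{tr}\mathcal I_\pi\le2^{2\Lambda+1}\ln(1/p_\theta(\pi))$. A prefix has entropy at most $C$, so $\mathbb E_\theta\operatorname{tr}\mathcal I_{\pi_t}\le2^{2\Lambda+1}C$.

Define

$$Q_{\theta,t}=\sum_{s=0}^t\mathbb E_\theta[\mathcal I_{\pi_{s+1}}\mid\pi_s].$$

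A bit from client $1$ or $2$ does not change $\mathcal I$. The conditional law of any other bit is a ratio of values of $p_\theta$. Thus $Q_{\theta,t}$ depends only on $(\theta,\pi_t)$, and the trace bound follows.

For the distance bound, let $\lambda=|\partial_e\ln a|+|\partial_e\ln b|+|\partial_e\ln\gamma|$. For fixed $w$, put $I(t)=\int_0^t\lambda(w+se)\,ds$. Then $(ab\gamma)(w+te)\ge(ab\gamma)(w)\exp(-I(t))$. Consequently,

$$a(w+e)b(w)\gamma(w)\ge(ab\gamma)(w)\exp(-I(1))\ge(ab\gamma)(w)-\int_0^1(ab\gamma\lambda)(w+te)\,dt .$$

Integrating in $w$ and applying the Cauchy–Schwarz inequality yields

$$p_\theta(\pi)-p_{\theta+e}(\pi)\le p_\theta(\pi)\sqrt{2e^\top\mathcal I_\pi e}+\int ab\,|\partial_e\gamma| .$$

Sum the positive parts over the possible values of $\pi_U$. For each $w$ the products $ab$ sum to at most one, so the last terms sum to at most $2^{-10\Lambda}\|e\|$. Finally, $\mathcal I_{\pi_0}=0$, and therefore

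$$\mathbb E_\theta[e^\top\mathcal I_{\pi_U}e]\le\sum_s\mathbb E_\theta[\mathbf 1_{U>s}\,e^\top\mathcal I_{\pi_{s+1}}e]=\mathbb E_\theta[e^\top Q_{\theta,U-1}e].\qquad∎$$

#### 3.2.4 From Stationary Points to Linear Systems

Draw $\sigma_2,\dots,\sigma_N$ independently and uniformly. Suppose stage $j$ is visit $i$. Obtain $\theta^j$ from $\theta^*$ by deleting the gate component of $\mu_i$ and all $\mu_{i'}$ with $i'>i$. Thus $\theta^j$ contains $v_j$, but it does not depend on $y_j$ or on later keys. Put $\theta^{J+1}=\theta^*$.

For $0\le a\le\ell$, let $w_a(y)$ be the tensor product of the $a$-th basis vector with $\phi(y)$, placed in the gate component of slot $(i,\sigma_i)$. Call a point $y$ of the unit ball *heavy for stage $j$ at time $t$* if

$$\sum_aw_a(y)^\top Q_{\theta^j,t}\,w_a(y)>2^{-10\Lambda}.$$

A heavy point stays heavy. Let $U_j$ be the first $t<C$ at which $y_j$ is heavy, or $C$ if there is none.

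**Lemma 3.6.** The following statements hold.

1. For $j'>j$, the laws of $\pi_{U_j}$ under $\mathbb P_{\theta^j}$ and $\mathbb P_{\theta^{j'}}$ are within total variation $2^{-4\Lambda}$, on average over the keys.
2. Under $\mathbb P_{\theta^*}$ with random keys, $\Pr[U_j=C]\le2^{2-\Lambda}$.
3. If $\operatorname{tr}Q_{\theta^j,t}\le2^{4\Lambda}$, the heavy points have a $\delta$-net of size at most $2^{15\Lambda}$.

*Proof.* The vector $e=\theta^{j'}-\theta^j$ is a sum of at most $N$ pieces. One is the gate component of stage $j$. Since $y_j$ is not heavy at time $U_j-1$, its quadratic form under $Q_{\theta^j,U_j-1}$ is at most $(\ell+1)2^{-10\Lambda}$.

Every other piece has squared norm at most $4\ell$ and lies in a slot $(i',\sigma_{i'})$ with $i'>i$. Under $\mathbb P_{\theta^j}$, those keys are independent of $Q_{\theta^j,C-1}$. So their slots carry at most a $2^{-\ell}$ fraction of its trace in expectation. Hence

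$$\mathbb E[e^\top Q_{\theta^j,U_j-1}e]\le N\big((\ell+1)2^{-10\Lambda}+4\ell\,2^{3\Lambda-\ell}\big)\le2^{-9\Lambda}.$$

Lemma 3.5 now proves the first statement.

Under $\mathbb P_{\theta^j}$, the outputs are independent of $\sigma_N$ and reveal it with probability at most $\Lambda2^{-\ell}$. The event that $U_j=C$ and an output reveals $\sigma_N$ is determined by $\pi_{U_j}$ and the keys. The first statement and (11) give the second.

For the third, take $n'$ heavy points that are pairwise at least $\delta$ apart. By (8), the Gram matrix of all their vectors $w_a(y)$ has norm at most $1+n'2^{-18\Lambda}$. Summing the defining inequalities gives

$$n'2^{-10\Lambda}\le2^{4\Lambda}(1+n'2^{-18\Lambda}),$$

so $n'\le2^{15\Lambda}$. A maximal separated set is the required net. ∎

Now let Alice hold the matrices $X_b$ and Bob hold the $Y_b$. They can multiply a common vector by $H_b=X_b+Y_b$ to accuracy $2^{-10\Lambda}$ with $O(D\Lambda)$ bits. For $1\le a\le k$, Chebyshev iteration then applies $(I+a^2H_b)^{-1}$ to accuracy $2^{-3\Lambda}$ with $\lesssim aD$ bits. We call this deterministic procedure the *direct solver*. Its errors are far smaller than the slack in the estimates below.

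**Lemma 3.7.** For each block $b$, let a list of $r'$ unit vectors be known to both players. For every $b$ and every $v$ in its list, they can compute a common vector $z$ with $\|v-B_bz\|\le1/2$. The expected total communication is

$$\lesssim C+JkD+Mr'\Big(\frac C{\beta J}+\beta kD\Big).$$

*Proof.* **One full run.** The players publicly draw the keys. They also draw each $v_j$ independently and uniformly from the list of its block. They compute $y_j$ with the direct solver and project it onto the unit ball, at total cost $\lesssim JkD$.

Both now know $\theta^*$. They sample a transcript from $\mathbb P_{\theta^*}$ at cost at most $C$. Alice plays client $1$, Bob plays client $2$, and the other bits are drawn from their conditional laws with shared coins. They compute $\bar U_j=\max_{j'\le j}U_{j'}$, with $\bar U_0=0$.

**Rewinding.** Put $t_0=\lceil C/(\beta J)\rceil$. For each $v$ in list $b$, the players choose a uniform stage $j$ of block $b$. They form $\theta^j[v]$ by replacing $v_j$ with $v$ in $\theta^j$. This does not require solving the system for $v$.

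They return to the prefix $\pi_{\bar U_{j-1}}$ and continue under $\theta^j[v]$ until time $\min\{\bar U_{j-1}+t_0,\,C-1\}$. This costs at most $t_0$ bits. If the trace condition of Lemma 3.6 holds, they compute the $\delta$-net of the heavy points without further communication.

We claim that, for uniform $b$ and $v$, this net contains a point within $\delta$ of the center for $v$ with probability $1-O(\beta)$.

Let $\theta^*[v]$ be the full parameter in which stage $j$ uses $v$ and its center. It has the same law as $\theta^*$ and is independent of $j$. For $j'<j$, the replacement changes neither $\theta^{j'}$ nor the stopping rule $U_{j'}$. By Lemma 3.6, the laws of $\pi_{U_{j'}}$ under $\theta^*$ and $\theta^j[v]$ are within $2^{1-4\Lambda}$ on average.

For $j>1$, every value of $\pi_{\bar U_{j-1}}$ is a value of some $\pi_{U_{j'}}$ with $j'<j$. Summing over $j'$ shows that the spliced transcript is within $2J\cdot2^{-4\Lambda}$ of a transcript drawn from $\mathbb P_{\theta^j[v]}$. For $j=1$ the two laws are equal. Under this law, the trace condition fails with probability at most $2^{-\Lambda}$.

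It remains to bound the event that $U_j=C$ or $U_j>\bar U_{j-1}+t_0$, where $U_j$ now refers to the center for $v$. This event is determined by $\pi_{U_j}$. So we may evaluate it under $\theta^*[v]$, at the price of $2^{-4\Lambda}$. Lemma 3.6 bounds the first alternative. The second holds for at most $C/t_0\le\beta J$ stages of any transcript, because $\bar U_j$ is nondecreasing and at most $C$. This proves the claim.

**Selection and correction.** Let $B'=I+\beta^2k^2H_b=\beta^2B_b+(1-\beta^2)I$. For a candidate $y$, define

$$\varrho(y)=(B')^{-1}(v-B_by).$$

Since $\|(B')^{-1}B_b\|\le\beta^{-2}$ and $\delta=\beta^2/16$, the good candidate has $\|\varrho(y)\|\le1/10$.

Draw a fresh public Gaussian sketch $\Xi$ with $O(\Lambda)$ rows. Except with probability $2^{-\Lambda}$, it preserves the norms of all $\varrho(y)$ in the net within a factor of two. The direct solver computes $\Xi(B')^{-1}$ and $\Xi(B')^{-1}B_b$ with $\lesssim\beta kD$ bits. The players can therefore select a candidate with $\|\varrho(y)\|\le2/5$.

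At the same cost they compute $z=y+\beta^2\varrho(y)$, which satisfies

$$v-B_bz=(1-\beta^2)\varrho(y).$$

Finally they check the residual. If any step failed, they solve the system directly with $\lesssim kD$ bits. This happens for an expected $O(\beta)$ fraction of the vectors, which gives the stated cost. ∎

#### 3.2.5 The Main Theorem

We now combine the lemmas. The passage from linear systems to eigenvalues is the shift-and-invert reduction, which [8] used for gradient lower bounds.

**Theorem 3.8.** There is an absolute constant $c$ with the following property. Let $n\ge4$, $\kappa\ge d^3$ and $\min\{d,T\}\ge\log^c(dT)$. Suppose a protocol finds an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions 2.1 and 2.2. Then, in the worst case, some client sends at least

$$\frac{d^2+d^{4/3}\,\Delta\sqrt L\,\epsilon^{-3/2}}{\log^c(dT)}$$

bits.

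*Proof.* By Lemmas 3.3 and 3.4, the instances (10) with tolerance $\epsilon_0/2$ can be rescaled to satisfy both assumptions whenever $J\le T/P$, for a suitable polylog factor $P$. Fix parameters satisfying this condition and (3). We first prove

$$C\gtrsim\beta kDJ.\tag{12}$$

Alice and Bob receive $M$ Gap-Hamming instances of the length $\nu$ in Lemma 3.2. For each, they exchange $O(\nu/\Lambda^2)$ sampled coordinates. With probability at least $0.99$, this estimates $\rho$ within $\Lambda/(4\sqrt\nu)$. If the estimate has magnitude at least $\Lambda/(2\sqrt\nu)$, they use its sign as the answer. Otherwise $\sqrt\nu|\rho|\le\Lambda$, and they use the following procedure, which they run on all $M$ instances.

They form $X_b,Y_b$ by Lemma 3.2 and draw a public standard Gaussian $D\times2r$ matrix $\Omega$. Applying Lemma 3.7 repeatedly to normalized residuals halves every residual each time. So $O(\Lambda^2)$ applications with $r'=2r$ compute all the matrices $B_b^{-\Lambda}\Omega$ to accuracy $2^{-\Lambda}$. With $2r$ further products, they compute the least Rayleigh quotient of $H_b$ on the span of the computed columns. They answer "positive" if it is below $d^{-7}/2$.

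Assume the conclusions of Lemma 3.2 hold. If $\rho<0$, the answer is correct. If $\rho>0$, let $z$ be a unit eigenvector for the least eigenvalue of $H_b$, and let $V$ contain its $r$ lowest eigenvectors. Put $\alpha=(V^\top\Omega)^\dagger V^\top z$. With probability at least $0.98$, we have $\|\alpha\|\le10$ and $\|\Omega\|\le d$.

The vector $\Omega\alpha-z$ is orthogonal to $V$, and $B_b^{-1}$ contracts that orthogonal complement by at least a factor of two. Also $\|B_b^{-\Lambda}z-z\|\le\Lambda k^22^{-\Lambda}$. The computed span thus contains a vector within $2^{-\Lambda/2}$ of $z$, and the answer is correct.

Stop the procedure if it exceeds twenty times the bound on its expected cost. Each instance satisfying the promise is still answered correctly with probability above $2/3$. The sampling cost is negligible compared with $M\nu$. Lemmas 2.5 and 3.7 therefore give

$$MD^2\lesssim C+JkD+\frac{MD}k\Big(\frac C{\beta J}+\beta kD\Big)\lesssim\beta MD^2+\frac{MDC}{\beta kJ},$$

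where the second step uses $mk\le\beta D$. The hidden exponents do not depend on $c_1$. For large $c_1$, the term $\beta MD^2$ can be absorbed on the left, and (12) follows.

We apply (12) twice.

First take $M=1$, $m=J=2$ and $k=\beta D/2$. This gives $C\ge d^2/\text{polylog}$.

Next take $k=(\beta D/2)^{1/3}$, and let $m$ be the power of two in $[k^2,2k^2)$. Let $J$ be the largest power of two not exceeding $T/P$. If $J\ge m$, then (3) holds with $M=J/m$, and $C\ge d^{4/3}T/\text{polylog}$. If $J<m$, then $d^{4/3}T\le d^2\cdot\text{polylog}$, so the first bound suffices.

Finally, $C$ is at most $4\Lambda$ times the largest number of bits sent by a client in the original protocol. ∎

Theorems 3.1 and 3.8 together determine the optimal rate.

**Corollary 3.9.** In the range of Theorem 3.8, the optimal communication per client is $\tilde\Theta(d^2+d^{4/3}T)$ bits. With $\tilde\Theta(d)$ bits per client and round, the optimal number of rounds is

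$$\tilde\Theta\big(d+d^{1/3}\Delta\sqrt L\,\epsilon^{-3/2}\big).$$

Both statements hold for $\epsilon$-stationary points and for $(\epsilon,3\sqrt{L\epsilon})$-second-order stationary points.

**Remark 3.10.** The proof uses the feature of [17] that only the global Hessian has a prescribed Lipschitz constant. The functions of clients $3$ and $4$ have much larger derivatives, which cancel in the average. Theorem 3.8 makes no claim about the smaller class in which every local Hessian is $L$-Lipschitz.

## 4 Conclusion

We have shown that limiting messages to the size of a gradient costs distributed second-order optimization a factor of $d^{1/3}$ and an additive $d$ rounds, up to logarithms. Lazy Hessians used as preconditioners attain this cost, and no encoding or local computation improves on it.

Several questions remain. Our construction needs four clients, so the cases of two and three clients are open, as is the case of uniformly smooth local functions. Theorem 3.8 also bounds total communication only. It would be interesting to find the optimal number of rounds when the bandwidth lies strictly between $d$ and $d^2$.
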